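# Quadratic parameter dependence suffices for Krasovskii functionals: robust and delay range analysis of coupled differential-difference systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how a Liapunov-Krasovskii functional has to depend on the uncertain constant parameters of a linear coupled differential-difference system (CDDS). The systems have finitely many delays, polynomial distributed kernels and a known contractive difference equation. The coefficients of the differential equation range over an arbitrary compact set. We assume that the delayed signal carries the whole finite dimensional state, which can be arranged by augmentation. Robust exponential stability is then equivalent to the feasibility, at some Legendre order, of robust linear matrix inequalities (LMIs) for a functional which is only *quadratic* in the uncertain coefficients. This degree is independent of the system, its dimension, the number of parameters and the stability margin. For one uncertain delay, the range stability conditions of Feng & Nguang (2018) become necessary with explicit degrees in the delay. With the full state delayed and no distributed terms, the degree is two, and we prove that degree one can fail. Quadratic dependence also characterizes strict dissipativity, if the input matrices are known and the memory of the functional may be lengthened. With both degree and memory fixed, the exact $\mathbb L^2$ gain can be out of reach. We give no bound on the Legendre order.

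*Keywords:* Coupled Differential-Difference Systems, Converse theorems, Parameter dependent functionals, Range stability, Dissipativity

## 1. Introduction

The coefficients and delays of a functional differential equation (Hale & Verduyn Lunel, 1993) are seldom known exactly. A Krasovskii functional common to all their values is conservative, so one lets the functional depend on the unknown quantities. Affine dependence is the usual choice for polytopic systems (Fridman & Shaked, 2003; He *et al.*, 2004), and polynomial dependence is used in Peet (2006).

For a CDDS (Gu & Liu, 2009) with an unknown delay $r\in[r_1,r_2]$, Feng & Nguang (2018) combined the Legendre functionals of Seuret & Gouaisbaut (2015) with matrix parameters which are polynomials in $r$. Their sufficient conditions involve a Legendre order and eleven degrees. In their examples constant parameters perform poorly, whereas affine ones recover the stable intervals to the reported precision. This raises the question of whether one low degree works for every system.

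Existing converse results do not answer it. For known retarded systems, polynomial kernels are not conservative (Peet & Bliman, 2011), and with one delay the Legendre LMIs are necessary at a large order (Bajodek *et al.*, 2022). The theorem of Bliman (2004) turns pointwise solutions of strict LMIs into polynomial ones, but without control of the degree. For systems without delay, the general degree bounds grow with the dimension (Zhang *et al.*, 2003; Henrion *et al.*, 2004; Chesi *et al.*, 2005). The Hermite matrix, which is quadratic in the coefficients of a scalar equation, is a classical special case. As a delay system has infinite dimension, one might expect that no bound exists.

In this paper we prove that degree two suffices, for the class of systems described in the abstract (Theorem 1). For delay ranges, we obtain an explicit degree for every CDDS in the class of Feng & Nguang (2018), without augmentation (Theorem 2). Theorem 3 treats dissipativity by means of a longer memory.

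The proof does not approximate a complete functional. Instead, we show that infeasibility at every order produces a signal on one delay interval whose moments of degree at most two in the parameters are stationary. Boundedness of the parameters forces this signal to be band limited. It therefore continues analytically to a bounded solution on the whole real line, which stability excludes.

Two classical ideas enter the argument: the covariance form of LMI duality (Balakrishnan & Vandenberghe, 2003), and the self-adjoint extension argument associated with the continuation theorem of Krein (1940). The related idea that derivatives of the state encode parameter dependence appears, for systems without delay, in Ebihara *et al.* (2005).

Section 2 describes the systems and section 3 collects preliminaries. The main results are in section 4. Section 5 gives examples which show their sharpness.

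**Notation**

The imaginary unit is $j$, the Euclidean norm is $|\cdot|$, and $\mathbf{Col}$ stacks vectors. The letter $c$ denotes positive constants which may change from line to line. For a Hilbert space $\mathcal H$, matrices act on columns in $\mathcal H^n$ in the usual way, and operators on $\mathcal H$ act entrywise. A real quadratic form $\sum J_{il}u_iu_l$ is extended to such columns as $\sum J_{il}\langle u_i,u_l\rangle$.

## 2. Problem Formulation

Let $K$ be a compact subset of a Euclidean space. Let $\Lambda=\mathsf{Diag}(h_1,\dots,h_\nu)\succ0$ contain known delays, which need not be distinct or commensurate. Write $y_t(\sigma)=\mathbf{Col}_{i=1}^\nu\, y_i(t+h_i\sigma)$ for $\sigma\in[-1,0]$. We study

$$
\begin{aligned}
\dot x(t)&=A(\alpha)x(t)+B(\alpha)y_t(-1)+\int_{-1}^0G(\alpha,\sigma)y_t(\sigma)\,d\sigma+Dw(t),\\
y(t)&=Cx(t)+Ey_t(-1),\\
z(t)&=\bar A(\alpha)x(t)+\bar B(\alpha)y_t(-1)+\int_{-1}^0\bar G(\alpha,\sigma)y_t(\sigma)\,d\sigma+\bar Dw(t),
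\end{aligned}\tag{1}
$$

where $\alpha\in K$ is constant. The state is $(x(t),y_t)\in\mathbb R^n\times\mathbb L^2([-1,0];\mathbb R^\nu)$. The matrices $C,E,D,\bar D$ are known, and $\|E\|<1$. The kernels are polynomials in $\sigma$ of degree at most $d_0$.

We fix real continuous functions $p_0=1,p_1,\dots,p_N$ on $K$ whose span contains all coefficients in (1). If the system is affine in $\alpha$, one can take $p_i=\alpha_i$.

**Remark 1.** Retarded systems with several delays correspond to $E=0$. If all delays coincide, then $\rho(E)<1$ gives $\|E\|<1$ after a change of coordinates. The matrix $C$ has full column rank in the standard representations of retarded and neutral equations. In general, this can be arranged by appending to $y$ a copy of $x$ which is not fed back.

The delay range problem of Feng & Nguang (2018) concerns

$$
\begin{aligned}
\dot x(t)&=A_1x(t)+A_2y(t-r)+\int_{-r}^0A_3(r,\tau/r)y(t+\tau)\,d\tau+D_1w(t),\\
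y(t)&=A_4x(t)+A_5y(t-r),\\
z(t)&=C_1x(t)+C_2y(t-r)+\int_{-r}^0C_3(r,\tau/r)y(t+\tau)\,d\tau+D_2w(t),
\end{aligned}\tag{2}
$$

where $0<r_1\le r\le r_2$, $\rho(A_5)<1$, and $A_3,C_3$ are polynomials. Take $r$ as the unit of time and replace $(w,z)$ by $(rw,rz)$. This gives (1) with $\alpha=r$, $\Lambda=I$ and

$$
(A,B,G,D)=(rA_1,rA_2,r^2A_3,D_1),\quad(\bar A,\bar B,\bar G,\bar D)=(rC_1,rC_2,r^2C_3,D_2),\quad(C,E)=(A_4,A_5).\tag{3}
$$

Put $k=1$ if there are no distributed terms. Otherwise let $k$ be two plus the largest degree in $r$ of the kernels. All coefficients in (3) then have degree at most $k$ in $r$.

When only stability is discussed, $w$ and $z$ are deleted from (1) and (2).

## 3. Preliminaries

*3.1. Legendre polynomials*

Let $\ell_i$ be the orthonormal Legendre polynomials on $[-1,0]$, and write $\ell_i'=\sum_{l<i}c_{il}\ell_l$. For a history $\phi$ and an order $d\ge d_0$, put

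$$X_i=\int_{-1}^0\ell_i\phi\,d\sigma,\qquad X=\mathbf{Col}_{i=0}^dX_i.$$

We use the free variable $\chi=(w,x,b,X)$, where $b$ stands for $y_t(-1)$. The right-hand sides of the three equations in (1) are linear functions of $\chi$, denoted by $f$, $a=Cx+Eb$ and $z$. Along solutions, integration by parts shows that the derivative of $X_i$ is, almost everywhere,

$$X_i^\bullet:=\Lambda^{-1}\Big(\ell_i(0)a-\ell_i(-1)b-\sum_{l<i}c_{il}X_l\Big).\tag{4}$$

*3.2. Stability and dissipativity*

We use the supply function

$$s(z,w)=z^\top J_1z+2z^\top J_2w+w^\top J_3w,\qquad J_1\preceq0,$$

with $s=0$ when $w,z$ are deleted.

**Definition 1.** System (1) is *robustly stable* if it is exponentially stable, with $w=0$, for each $\alpha\in K$. It is *strictly dissipative* if there is $\eta>0$ such that $\int_0^Ts\,dt\ge\eta\int_0^T|w|^2dt$ for all $\alpha$, all $T>0$ and all solutions with zero initial state.

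Both properties are preserved by the scaling (3).

*3.3. Solutions with values in a Hilbert space*

A *$K$-space* is a separable complex Hilbert space $\mathcal H$ with a unital $*$-representation $u\mapsto gu$ of the continuous functions $g$ on $K$. By the spectral theorem (Conway, 1990), $\mathcal H$ is a countable direct sum of spaces $\mathbb L^2(K,m)$ on which $g$ acts by multiplication. Hence (1) makes sense for continuous $\mathcal H$-valued signals $\mathsf x,\mathsf y,\mathsf w,\mathsf z$, with $\mathsf x$ continuously differentiable.

**Lemma 1.** *(a) If (1) is robustly stable, every bounded $\mathcal H$-valued solution on $\mathbb R$ with $\mathsf w=0$ is zero.*

*(b) Suppose that an integral quadratic inequality in the signals and the initial state, with constant coefficients, holds for all $\alpha$ and all solutions of (1). Then it holds for $\mathcal H$-valued solutions.*

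*Proof.* By Fubini's theorem, in each summand and for almost every $\alpha$, the real and imaginary parts of the signals solve (1). Integrating over $\alpha$ and summing proves (b).

In (a), for almost every $\alpha$, the squared norm of the state is integrable against $dt/(1+t^2)$. A nonzero solution on $\mathbb R$ of an exponentially stable system grows exponentially as $t\to-\infty$. So the solution vanishes for almost every $\alpha$. $\square$

## 4. Main Results

*4.1. A Krasovskii functional with quadratic parameter dependence*

Let

$$
\begin{aligned}
\zeta&=\mathbf{Col}(p_0x,\dots,p_{N_x}x,\ p_0X,\dots,p_NX),\\
\zeta^\bullet&=\mathbf{Col}(p_0f,\dots,p_{N_x}f,\ p_0X^\bullet,\dots,p_NX^\bullet).
\end{aligned}
$$

We take $N_x=0$ except in Appendix A. For a **constant** symmetric matrix $P$ and scalars $\mu,\varepsilon>0$, consider

$$V_\alpha(x,\phi)=\zeta^\top P\zeta+\int_{-1}^0\big(\mu+\varepsilon(1+\sigma)\big)\phi^\top\Lambda\phi\,d\sigma.\tag{5}$$

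The associated conditions are that, for all $\alpha\in K$,

$$\zeta^\top P\zeta+\mu\sum_{i=0}^dX_i^\top\Lambda X_i>0\qquad\forall(x,X)\ne0,\tag{6}$$

$$2\zeta^\top P\zeta^\bullet+\mu(|a|^2-|b|^2)+\varepsilon(|a|^2-|X|^2)-s(z,w)<0\qquad\forall\chi\ne0.\tag{7}$$

These are robust LMIs in $(P,\mu,\varepsilon)$. For $N_x=0$, both the functional and the inequalities have degree at most two in $p_1,\dots,p_N$. Padding $P$ with zeros shows that feasibility persists when $d$ increases.

**Lemma 2.** *If (6)–(7) hold with $\mu,\varepsilon>0$, then (1) is robustly stable and strictly dissipative.*

*Proof.* By (6), Parseval's identity and compactness, $V_\alpha$ is equivalent to $|x|^2+\|\phi\|^2$, uniformly in $\alpha$. Along solutions,

$$\frac d{dt}\int_{-1}^0y_t^\top\Lambda y_t\,d\sigma=|a|^2-|b|^2,\qquad\frac d{dt}\int_{-1}^0(1+\sigma)y_t^\top\Lambda y_t\,d\sigma=|a|^2-\|y_t\|^2.$$

Thus $\dot V_\alpha-s$ equals the left side of (7) minus $\varepsilon(\|y_t\|^2-|X|^2)$. Consequently

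$$\dot V_\alpha-s\le-c\big(|w|^2+|x|^2+|b|^2+\|y_t\|^2\big)\tag{8}$$

uniformly in $\alpha$. Since $s(z,0)\le0$, both claims follow. $\square$

For the converse it is enough to solve a single inequality. Put

$$q=\varepsilon(|a|^2+|x|^2+2|b|^2-|X|^2)-s(z,w).$$

**Lemma 3.** *Let (1) be robustly stable and $\varepsilon>0$. Suppose that $P$ and $\mu\in\mathbb R$ satisfy*

$$2\zeta^\top P\zeta^\bullet+\mu(|a|^2-|b|^2)+q<0\qquad\forall\alpha\in K,\ \forall\chi\neq0.\tag{9}$$

*Then $\mu>0$ and (6)–(7) hold.*

*Proof.* Inequality (7) is immediate. Let $W=\zeta^\top P\zeta+\mu\int_{-1}^0\phi^\top\Lambda\phi\,d\sigma$. Along a solution with $w=0$,

$$\dot W\le\varepsilon(|X|^2-|x|^2-2|b|^2),\qquad\int_0^\infty|X|^2dt\le\int_0^\infty\|y_t\|^2dt\le\int_0^\infty|b|^2dt.$$

Since $W\to0$, its initial value is at least $\varepsilon\int_0^\infty(|x|^2+|b|^2)dt$. This is positive for every nonzero initial state. Polynomial histories of degree at most $d$ give (6). The choice $x=0$, $\phi=\ell_{d+1}u$ with $u\ne0$ gives $\mu>0$. $\square$

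*4.2. Consequences of infeasibility at every order*

**Lemma 4.** *Fix $\varepsilon>0$, and suppose that (9) has no solution for any $d\ge d_0$. Then there are a $K$-space $\mathcal H$ and columns $w,x,b,X_0,X_1,\dots$ over $\mathcal H$ such that $\sum\|X_i\|^2<\infty$ and*

$$\|w\|^2+\|x\|^2+\|b\|^2+\sum_{i\le d_0}\|X_i\|^2=1,\qquad\|a\|=\|b\|,\qquad s(z,w)\le3\varepsilon.\tag{10}$$

*Moreover, any two entries $u,v$ of $\zeta$, at any order, satisfy*

$$\langle u^\bullet,v\rangle+\langle u,v^\bullet\rangle=0.\tag{11}$$

*Here $a,f,z,\zeta,\zeta^\bullet$ are formed by the same linear formulas as before.*

*Proof.* Fix $d$. Consider the compact convex hull of the points

$$\big(\zeta^\bullet\zeta^\top+\zeta\zeta^{\bullet\top},\ |a|^2-|b|^2,\ q\big),\qquad\alpha\in K,\ |\chi|=1.$$

Suppose that it misses the ray $\{(0,0,t):t\ge0\}$. Strict separation gives a linear functional which is negative on the hull and has a nonnegative last coefficient. By compactness this coefficient can be made positive. Dividing by it yields a solution of (9), a contradiction.

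Hence there is a finitely supported probability distribution of $(\alpha,\chi)$, with expectation $\mathbb E_d$, under which the first two components have mean zero and $\mathbb E_dq\ge0$. The mean of $|w|^2+|x|^2+|b|^2+\sum_{i\le d_0}|X_i|^2$ is positive, since otherwise $\mathbb E_dq=-\varepsilon$. Rescale $\chi$ to make this mean one. Then $\mathbb E_dq\ge0$ bounds $\mathbb E_d|X|^2$ independently of $d$. It also gives

$$\mathbb E_ds\le\varepsilon\,\mathbb E_d(|x|^2+3|b|^2)\le3\varepsilon.$$

Enumerate the entries of $w,x,b,X_0,X_1,\dots$ as $v_1,v_2,\dots$, with $X_i=0$ for $i>d$. By a diagonal argument, $\mathbb E_d[g(\alpha)v_iv_l]$ converges along a subsequence for all continuous $g$ and all $i,l$. On finite formal sums $\sum g_iv_i$, define the Hilbert seminorm

$$\Big\|\sum g_iv_i\Big\|^2=\lim\mathbb E_d\Big|\sum g_i(\alpha)v_i\Big|^2.$$

Multiplication by $g$ has norm at most $\|g\|_\infty$, and its adjoint is multiplication by $\bar g$. Taking the quotient and completing gives a $K$-space.

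Each relation in (10)–(11) involves finitely many $v_i$, so it passes to the limit. Finally, $\sum\|X_i\|^2<\infty$ by Fatou's lemma. $\square$

For these vectors put $\phi=\sum_iX_i\ell_i\in\mathbb L^2([-1,0];\mathcal H^\nu)$. Let $\mathcal N\subset\mathcal H$ be the closed span of the entries of $\zeta$ at all orders, and let $\Pi$ be the orthogonal projection onto $\mathcal N$.

**Lemma 5.** *There is a self-adjoint operator $\Theta$ on a Hilbert space $\widetilde{\mathcal N}\supset\mathcal N$ such that $p_ix\in\operatorname{dom}\Theta$ and*

$$j\Theta(p_ix)=\Pi(p_if),\qquad i\le N_x.\tag{12}$$

*Furthermore, $\phi$ has a continuous version with $\phi(0)=a$, $\phi(-1)=b$ and*

$$p_i\phi(\sigma)=e^{j\sigma\Theta\Lambda}(p_ia)\in\mathcal N^\nu,\qquad\sigma\in[-1,0],\ i\le N.\tag{13}$$

*Proof.* On the span of the entries of $\zeta$, define $\mathcal Du=\Pi u^\bullet$. This is well defined: if a combination $u$ vanishes, then $u^\bullet\perp\mathcal N$ by (11). The same identity shows that the densely defined operator $\mathcal D$ is skew-symmetric.

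The operator $\mathcal D\oplus(-\mathcal D)$ on $\widetilde{\mathcal N}=\mathcal N\oplus\mathcal N$ has equal deficiency indices. It therefore has a skew-adjoint extension $j\Theta$. Identifying $\mathcal N$ with the first summand gives (12).

Let $\Omega$ be a spectral projection of $\Theta$ for a bounded interval, and put $g=\Omega p_i\phi$. By (4),

$$j\Theta\Lambda\int_{-1}^0\psi g\,d\sigma=\psi(0)\Omega\Pi p_ia-\psi(-1)\Omega\Pi p_ib-\int_{-1}^0\psi'g\,d\sigma$$

for all polynomials $\psi$. As $\Theta\Omega$ is bounded, this extends to all $C^1$ functions $\psi$. Hence $g'=j\Theta\Lambda g$, with $g(0)=\Omega\Pi p_ia$ and $g(-1)=\Omega\Pi p_ib$. Letting the interval increase to $\mathbb R$ yields

$$p_i\phi(\sigma)=e^{j\sigma\Theta\Lambda}\Pi p_ia\ \text{ a.e.},\qquad\Pi p_ib=e^{-j\Theta\Lambda}\Pi p_ia.\tag{14}$$

For $i=0$ this gives $\|\Pi a\|=\|\Pi b\|$, so $\|a-\Pi a\|=\|b-\Pi b\|$ by (10). But $a-\Pi a=E(b-\Pi b)$, because $x\in\mathcal N^n$. Since $\|E\|<1$, both differences vanish.

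Thus $\phi$ is continuous with end values $a$ and $b$. By continuity $p_i\phi(\sigma)\in\mathcal N^\nu$ for every $\sigma$, so $\Pi$ can be removed from (14). $\square$

The operator $\Theta$ need not commute with the parameters. So far, (13) gives commutation on one delay interval only. The next lemma extends it to all times, and is the key step.

Call a vector a *bounded combination* if it has the form $\sum_{i\le N}\Phi_i(\Theta)(p_ia)$, with bounded Borel matrix functions $\Phi_i$. By (13), all of $p_ia$, $p_ib$ and $p_iX_l$ are bounded combinations.

**Lemma 6.** *We have $a\in\operatorname{dom}\Theta$. If $\Theta a$ is a bounded combination, then every $p_ia$ has bounded spectral support, and $\mathsf y(t)=e^{jt\Theta}a$ satisfies*

$$e^{jt\Theta}(p_ia)=p_i\mathsf y(t)\in\mathcal N^\nu,\qquad t\in\mathbb R,\ i\le N.\tag{15}$$

*Proof.* From $a=Cx+Eb$ and (13),

$$a=(I-Ee^{-j\Theta\Lambda})^{-1}Cx.\tag{16}$$

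The inverse is a bounded function of $\Theta$, and $x\in\operatorname{dom}\Theta$. This proves the first claim.

Suppose that $a\in\operatorname{dom}\Theta^m$. Then $\phi$ is of class $C^m$, and so is $p_i\phi$. By (13), $p_ia\in\operatorname{dom}\Theta^m$. Differentiating (13) at $\sigma=0$ gives $\Theta^m(p_ia)=p_i\Theta^ma$, where $\Theta^ma\in\mathcal N^\nu$. Hence

$$\|\Theta^m(p_ia)\|\le\|p_i\|_\infty\|\Theta^ma\|.$$

Since $\Theta a=\sum\Phi_i(\Theta)(p_ia)$, we obtain $a\in\operatorname{dom}\Theta^{m+1}$ and

$$\|\Theta^{m+1}a\|\le\omega\|\Theta^ma\|,\qquad\omega=\sum_i\|\Phi_i\|_\infty\|p_i\|_\infty.$$

By induction, $\|\Theta^m(p_ia)\|\le c\,\omega^m$ for all $m$. So the spectral support of $p_ia$ lies in $[-\omega,\omega]$, and $t\mapsto e^{jt\Theta}(p_ia)$ is entire.

By (13), the component of this function orthogonal to $\mathcal N^\nu$ vanishes on $[-\min_l h_l,0]$, hence everywhere. Both sides of (15) are therefore entire $\mathcal H^\nu$-valued functions. They agree on that interval, so they agree for all $t$. $\square$

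*4.3. Necessary and sufficient conditions of robust stability*

**Theorem 1.** *Let $C$ have full column rank, and delete $w,z$. System (1) is robustly stable if and only if (6)–(7) are feasible for some $d$, with $\mu,\varepsilon>0$ and*

$$\zeta=\mathbf{Col}\big(x,\ X,\ p_1(\alpha)X,\dots,p_N(\alpha)X\big).$$

*In particular, if such a robustly stable system is affine in $\alpha$, it has a Krasovskii functional of degree at most two in $\alpha$.*

*Proof.* Sufficiency is Lemma 2. For necessity, by Lemma 3 it suffices to solve (9) with $\varepsilon=1$. Suppose that this is impossible at every order, and apply Lemmas 4 and 5.

Let $C^+$ be a left inverse of $C$. Then $x=C^+(a-Eb)$. So $f$ is a finite linear combination, with constant matrix coefficients, of the vectors $p_ia$, $p_ib$ and $p_iX_l$. Thus $f\in\mathcal N^n$, and $j\Theta x=f$ is a bounded combination. By (16), so is $\Theta a$, and Lemma 6 applies.

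By (13) and (15), the operator $e^{jt\Theta}$ acts as

$$p_ia\mapsto p_i\mathsf y(t),\qquad p_ib\mapsto p_i\mathsf y_t(-1),\qquad p_iX_l\mapsto p_i\int_{-1}^0\ell_l\,\mathsf y_t\,d\sigma.\tag{17}$$

Put $\mathsf x(t)=e^{jt\Theta}x=C^+(\mathsf y(t)-E\mathsf y_t(-1))$. Applying $e^{jt\Theta}$ to $j\Theta x=f$ and $a=Cx+Eb$ shows that $(\mathsf x,\mathsf y)$ is an $\mathcal H$-valued solution of (1) on $\mathbb R$.

Its norm is constant, so it vanishes by Lemma 1(a). Then $x$, $b$ and $\phi$ vanish, which contradicts (10). $\square$

*4.4. Delay range stability with prescribed degrees*

With $\phi(\sigma)=y(t+r\sigma)$, the functional of Feng & Nguang (2018) is

$$v_r(x,\phi)=\begin{bmatrix}x\\rX\end{bmatrix}^\top P(r)\begin{bmatrix}x\\rX\end{bmatrix}+r^2\int_{-1}^0\phi^\top\big(S(r)+(1+\sigma)U(r)\big)\phi\,d\sigma,\tag{18}$$

up to a constant normalization of the $\ell_i$. The polynomials $P,S,U$ have degrees $\lambda_1,\lambda_2,\lambda_3$. With $w,z$ deleted, their conditions (34) and (38) require $S,U\succeq0$ and

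$$
\begin{aligned}
&\begin{bmatrix}x\\rX\end{bmatrix}^\top P\begin{bmatrix}x\\rX\end{bmatrix}+r^2\sum_{i\le d} X_i^\top SX_i>0,\\
&2\begin{bmatrix}x\\rX\end{bmatrix}^\top P\begin{bmatrix}f\\rX^\bullet\end{bmatrix}+r^2\Big(a^\top(S+U)a-b^\top Sb-\sum_{i\le d}X_i^\top UX_i\Big)<0
\end{aligned}\tag{19}
$$

for all $r\in[r_1,r_2]$ and all nonzero arguments.

Let $\iota$ be the observability index of $(A_4,A_1)$, that is, the least positive integer at which $\mathbf{Col}_{l=0}^{\iota-1}A_4A_1^l$ attains its largest rank. Thus $\iota\le n$, and $\iota=1$ if $A_4$ has full column rank.

**Theorem 2.** *System (2) is exponentially stable for every $r\in[r_1,r_2]$ if and only if (19) holds, for some $d$, with constant $S,U\succ0$ and*

$$\deg P\le2(k+\iota-1).$$

*In particular, $(\lambda_1,\lambda_2,\lambda_3)=(2,0,0)$ suffices when $A_4$ has full column rank and there is no distributed term.*

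*Proof.* See Appendix A. $\square$

**Remark 2.** Let a symmetric polynomial matrix of degree at most $2\delta$ be positive semidefinite on $[r_1,r_2]$. Then it equals $\Sigma_0+(r-r_1)(r_2-r)\Sigma_1$, with matrix sums of squares of degrees at most $2\delta$ and $2\delta-2$ (Dette & Studden, 2002). For the solution obtained in Appendix A, the forms in (19) have degree at most $2(k+\iota)$. Hence the sum of squares degrees can also be fixed beforehand, and only $d$ needs to be increased.

*4.5. Dissipativity with a longer memory*

Choose $\kappa\in(0,1]$ with $(1+\kappa^2)\|E\|^2<1$. The *$h$-extension* of (1) is obtained by appending to $y$ the signal $\kappa y$, with delay $h$ and without feedback. It again has the form (1), and it has the same stability and input-output behavior. Its functional (5) can use the past of $y$ over an interval of length $h$.

**Theorem 3.** *Let $C$ have full column rank. System (1) is robustly stable and strictly dissipative if and only if (6)–(7), with $N_x=0$ and $\mu,\varepsilon>0$, are feasible for its $h$-extension for some $h$ and $d$.*

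*Proof.* Sufficiency is Lemma 2. For necessity, we first show that there are $\eta_1\in(0,\eta]$ and $c_1>0$ such that every solution of (1) satisfies

$$\int_0^Ts\,dt\ge\eta_1\int_0^T\big(|w|^2+|x|^2+\|y_t\|^2\big)dt-c_1e_0,\qquad e_0=|x(0)|^2+\|y_0\|^2.\tag{20}$$

Indeed, take the functional of Theorem 1. Then (8) and Young's inequality give

$$\int_0^T(|x|^2+\|y_t\|^2+|z|^2)\,dt\le c\Big(e_0+\int_0^T|w|^2dt\Big),$$

uniformly in $\alpha$ and $T$. Splitting $z$ into its forced and free responses then gives $\int_0^Ts\,dt\ge\frac\eta2\int_0^T|w|^2dt-ce_0$. These two estimates imply (20). Also, taking constant inputs and $T\to0$ in Definition 1 gives

$$s(\bar Du,u)\ge\eta|u|^2\quad\text{for all }u.\tag{21}$$

Choose $0<\varepsilon<\eta_1/24$, $L=2c_1/\eta_1$ and $h=L+\max_i h_i$. By Lemma 3, it suffices to solve (9) for the extension. Suppose that this fails at every order, and apply Lemmas 4 and 5 to the extension. Write $a$ for the components belonging to the original $y$, so that the added components are $\kappa a$.

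Put $\mathsf x(t)=e^{jt\Theta}x$ and $\mathsf y(t)=e^{jt\Theta}a$. Relation (13) for the added components gives (15) on $[-h,0]$. Hence (17) holds for the original components when $t\in[-L,0]$.

As in Theorem 1, the vectors $f-Dw$ and $z-\bar Dw$ are linear combinations of the vectors in (17), so their entries lie in $\mathcal N$. Let $\mathsf w(t)$ be the orthogonal projection of $e^{jt\Theta}\Pi w$ onto $\mathcal N$. Apply $e^{jt\Theta}$ to (12) and project onto $\mathcal N$. This shows that $(\mathsf x,\mathsf y,\mathsf w)$ solves (1) on $[-L,0]$, with output

$$\mathsf z(t)=e^{jt\Theta}(z-\bar Dw)+\bar D\mathsf w(t).$$

The pair $(\mathsf z(t),\mathsf w(t))$ is obtained from $(z,w)$ by two orthogonal projections and a unitary map. Each projection removes a pair of the form $(\bar Du,u)$. Thus, by (21),

$$s(z,w)\ge s(\mathsf z(t),\mathsf w(t))+\eta_1\big(\|w\|^2-\|\mathsf w(t)\|^2\big).$$

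Average this over $[-L,0]$, and use (20) through Lemma 1(b). Since $\|\mathsf x(t)\|=\|x\|$ and $\|\mathsf y_t\|=\|a\|$, we obtain

$$3\varepsilon\ge s(z,w)\ge(\eta_1-c_1/L)\big(\|w\|^2+\|x\|^2+\|a\|^2\big).$$

On the other hand, (10) and (13) give $1\le\|w\|^2+\|x\|^2+2(1+\kappa^2)\|a\|^2$. Therefore $3\varepsilon\ge\eta_1/8$, a contradiction. $\square$

**Remark 3.** Apply Theorem 3 to (3) with $p_i=r^i$, $i\le k$, after appending $x$ to $y$ if necessary. This gives necessary and sufficient conditions for stability and strict dissipativity of (2) over a delay range. In the original variables the storage functional is $V_r/r$, where $V_r$ has degree at most $2k$ in $r$ and memory $hr$.

## 5. Examples

*5.1. Affine dependence is not enough*

For Theorem 1 this is easy to see. Take $K=\{0,1,2,3\}$, $y=x$ and

$$\dot x=\begin{bmatrix}-1&4(\alpha-1)\\-4(\alpha-2)&-1\end{bmatrix}x.$$

All eigenvalues have real part $-1$. A nonnegative functional which is affine in $\alpha$ satisfies $V_1\le2V_2$ and $V_2\le2V_1$. Let $\alpha$ alternate between $1$ and $2$ at unit intervals. An affine Krasovskii functional would then grow by a factor of at most $4$ per period. But the transition matrix over a period has the eigenvalue $e^{-2}(9+4\sqrt5)>2$, so no such functional exists.

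For a whole delay interval a finer construction is needed. Identify $\mathbb C^9$ with $\mathbb R^{18}$. Let $\Gamma=\mathsf{Diag}(1,\dots,9)$, and let $R$ be the cyclic shift, with $R_{i,i+1}=1$ for indices modulo $9$. Consider

$$\dot x(t)=A_2\big(x(t-r)-x(t)\big)+\beta Fx(t),\qquad F=(j\Gamma-\delta I)^{-1},\quad A_2=jFR,\quad y=x.\tag{22}$$

**Proposition 1.** *There are $\delta,\beta>0$ such that (22) is exponentially stable for all $r\in[0.1,0.4]$, but (19) with $S,U\succeq0$ and $\lambda_1,\lambda_2,\lambda_3\le1$ is infeasible on this interval for every $d$.*

*Proof.* We use $r$ as the unit of time. Note that $\|F\|,\|A_2\|\le1$.

*Stability.* By Gershgorin's theorem, the real matrix $T(r)=\Gamma+rR$ has simple positive eigenvalues. Hence

$$M_\delta(r)=r(I+rA_2)^{-1}F=r\big(jT(r)-\delta I\big)^{-1}$$

is Hurwitz for $\delta>0$. The characteristic matrix of (22) is $\lambda I+rA_2(1-e^{-\lambda})-\beta rF$. In the closed right half-plane $|1-e^{-\lambda}|\le|\lambda|$, so any root there satisfies $|\lambda|\le\beta$. A limit of such values $\lambda/\beta$, as $\beta\to0$, would be an eigenvalue of some $M_\delta(r)$. For each $\delta$ we can therefore fix $\beta\in(0,\delta)$ which gives stability on the whole interval.

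Suppose now that affine solutions exist along a sequence $\delta\to0$.

*A bound independent of $\delta$.* By (18), $v_r(x,\phi)=\tilde v_r(x,r\phi)$, where the bounded nonnegative form $\tilde v_r$ is affine in $r$. Put $Q=\tilde v_{0.1}+\tilde v_{0.4}$, and normalize so that $\max_{|x|=1}Q(x,0)=1$. For $r\in\mathcal I=[0.2,0.3]$,

$$Q/3\le\tilde v_r\le2Q/3.$$

Fix $r\in\mathcal I$, and let $A=r(\beta F-A_2)$. At time $\tau\in[0,1]$, the solution starting from $(\xi,0)$ has the state $(e^{A\tau}\xi,g_{\tau,\xi})$, where

$$g_{\tau,\xi}(\sigma)=e^{A(\tau+\sigma)}\xi\,\mathbb 1_{\sigma\ge-\tau}.$$

Since $v_r$ does not increase along solutions, the triangle inequality for $Q^{1/2}$ gives $Q(0,g_{\tau,\xi})^{1/2}\le c|\xi|$. By variation of constants, every $C^1$ function $g$ satisfies

$$g=g_{1,g(-1)}+\int_0^1g_{\tau,(g'-Ag)(-\tau)}\,d\tau.$$

Thus, with $c$ independent of $\delta$ and $d$,

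$$Q(0,g)^{1/2}\le c\|g\|_{C^1}.\tag{23}$$

Let $W_{\delta,r}(x)=\tilde v_r(x,rx)$, where the second argument is a constant history. This form is a polynomial of degree at most three in $r$, and by (23) it is uniformly bounded on $\mathcal I$. Since $(x,0)=3(x,0.2x)-2(x,0.3x)$, its maximum over $r\in\mathcal I$ and $|x|=1$ is at least $1/75$. So a subsequence converges to a nonzero form $W_r$, of degree at most three in $r$ and nonnegative on $\mathcal I$.

*The limit is conserved.* By the contraction principle, the equation

$$M+rA_2\beta^{-1}(I-e^{-\beta M})=rF$$

has a solution $M=M_\delta(r)+O(\beta)$. Then $x(t)=e^{\beta Mt}x_0$ solves the scaled system. While $\beta t$ stays bounded, its history differs from the constant $x(t)$ by $O(\beta)$ in $C^1$.

By (23), in the limit $W_r$ is nonincreasing along $\dot x=-jrT(r)^{-1}x$. This flow is almost periodic, so $W_r$ is conserved. The nonzero Hermitian form $x^*H(r)x=W_r(x)+W_r(jx)$ is then conserved too, which means that $HT=T^\top H$.

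*Contradiction.* Write $H=\sum_{m=0}^3r^mH^{(m)}$, with $H^{(-1)}=H^{(4)}=0$. Comparing coefficients gives

$$(l-i)H^{(m)}_{il}=H^{(m-1)}_{i-1,l}-H^{(m-1)}_{i,l-1},\qquad 1\le i,l\le9,\quad 0\le m\le4.$$

By induction, $H^{(m)}_{il}=0$ whenever the cyclic distance between $i$ and $l$ exceeds $m$. Now let $m\le3$ be the degree of $H$. The equation for $m+1$ shows that $H^{(m)}_{il}$ depends only on $i+l$ modulo $9$. Each such class contains a pair at cyclic distance four. Hence $H^{(m)}=0$, a contradiction. $\square$

Together with Theorem 2, this shows that two is exactly the least degree in (18) which works for all systems (2) with $A_3=0$ and $A_4$ of full column rank.

*5.2. Dissipativity with fixed degree and fixed memory*

For $r\in[1/2,1]$, consider

$$
\begin{aligned}
\dot x_1&=-x_1+w_1,\qquad\dot x_2=-x_2+w_2,\\
\dot x_3&=-2x_3-\int_{-r}^0x_3(t+\tau)\,d\tau-x_2+w_2,\qquad z=x_1+x_3.
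\end{aligned}\tag{24}
$$

The function $\Delta(\lambda)=\lambda+2+\int_{-r}^0e^{\lambda\tau}d\tau$ has modulus at least one in the closed right half-plane, so (24) is stable. Its transfer matrix is $(\lambda+1)^{-1}\begin{bmatrix}1&\lambda/\Delta(\lambda)\end{bmatrix}$. Hence its $\mathbb L^2$ gain equals one for every $r$.

**Proposition 2.** *Let $h\ge1$, and let $v_r$ be a nonnegative quadratic form in $x(t)$ and $\sigma\mapsto x(t+r\sigma)$, $\sigma\in[-h,0]$. Suppose that $rv_r$ is a polynomial in $r$ of degree at most $m$. If $v_r$ is a storage functional of (24) for the supply $\gamma^2|w|^2-|z|^2$ and all $r\in[1/2,1]$, then*

$$\gamma^2(\gamma^2-1)\ge c\,h^{-2}\,22^{-2m},$$

*where $c>0$ is an absolute constant.*

*Proof.* On solutions over $[0,2+h]$, the quadratic form

$$\mathcal Q=\int_0^{2+h}(\gamma^2|w|^2-|z|^2)\,dt-v_r\big|_{t=2+h}+v_r\big|_{t=0}$$

is nonnegative. We evaluate it on two solutions. Let $\mathbf e_i$ be the constant state equal to the $i$th unit vector.

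The first solution stays at $\mathbf e_1$, with $w=(1,0)$ and $z=1$. It gives $\mathcal Q_{11}=(2+h)(\gamma^2-1)$.

The second starts from zero and has $x_1=w_1=0$. Its component $x_3$ is a fixed smooth function supported in $(0,1)$, with integral one. Define $x_2$ and $w_2$ by

$$\dot x_2=\dot x_3+2x_3+\int_{-r}^0x_3(t+\tau)\,d\tau,\qquad w_2=\dot x_2+x_2.$$

Then $x_2=2+r$ for $t\ge2$, so the final state is $(2+r)\mathbf e_2$. Writing $v_r[\cdot,\cdot]$ for the associated bilinear form, we have

$$\mathcal Q_{22}\le c\gamma^2h,\qquad\mathcal Q_{12}=-1-(2+r)\,v_r[\mathbf e_1,\mathbf e_2].$$

The polynomial $\pi(r)=-r\mathcal Q_{12}$ has degree at most $m+1$, and $\pi(-2)=-2$. By the Cauchy-Schwarz inequality, $|\pi|^2\le ch^2\gamma^2(\gamma^2-1)$ on $[1/2,1]$. The map $r\mapsto4r-3$ sends this interval to $[-1,1]$ and $-2$ to $-11$. Chebyshev's extremal inequality therefore gives $2\le22^{m+1}\max_{[1/2,1]}|\pi|$, and the claim follows. $\square$

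In particular, no fixed degrees in (18) recover the gain of (24) as $d\to\infty$. The memory in Theorem 3 cannot be fixed beforehand either.

## 6. Conclusion

For the CDDS (1) with $C$ of full column rank, robust stability can always be certified by a Legendre functional which is quadratic in the uncertain coefficients. Affine dependence does not suffice in general. For one uncertain delay, the stability conditions of Feng & Nguang (2018) are necessary at some order with explicit degrees. Strict dissipativity admits the same quadratic dependence at the price of a longer memory.

The proofs give no estimate of the order $d$. They do not cover an uncertain difference equation or several independently uncertain delays. For several parameters, the quadratic inequalities (6)–(7) must still be verified over $K$, and we make no claim about the cost of doing so.

## Appendix A. Proof of Theorem 2

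*Proof.* Sufficiency follows as in Lemma 2.

For necessity, use (3) with $p_i=r^i$, $N_x=\iota-1$ and $N=k+\iota-1$. Note that $\iota\le N$. It suffices to solve (6)–(7). Indeed, $r\zeta$ is obtained from $\mathbf{Col}(x,rX)$ by a polynomial matrix of degree at most $N$. So $v_r=r^2V_r$ has the form (18), with $\deg P\le2N$ and constant $S,U\succ0$. The forms in (19) are then $r^2$ times those in (6)–(7), and have degree at most $2N+2$.

*Reduction to an observable pair.* Split $x=(x_o,x_u)$ according to the observability decomposition of $(C,A_1)$. The variables $(x_o,y)$ satisfy a closed, robustly stable system with the same $\iota$. The block $A_u$ of $A_1$ acting on $x_u$ is Hurwitz, as is seen from the solutions with $x_o=0$ and $y=0$.

Let $P_u\succ0$ solve $A_u^\top P_u+P_uA_u=-I$. Given a solution of (6)–(7) for the subsystem, add $\delta x_u^\top P_ux_u$ to its functional. Let $\chi_o$ collect the variables of the subsystem. The left side of (7) is then at most

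$$-c|\chi_o|^2-\delta r_1|x_u|^2+c'\delta|x_u||\chi_o|,$$

which is negative definite for small $\delta>0$. We may therefore assume that $(C,A_1)$ is observable.

*Bounded spectral support.* By Lemma 3 it suffices to solve (9) with $\varepsilon=1$. Suppose that this fails at every order, and apply Lemmas 4 and 5. Put

$$\xi_i=\Pi(r^ix),\quad g_i=r^i(a-Eb)\quad(0\le i\le\iota),\qquad u_i=r^i(f-rA_1x)\quad(0\le i<\iota).$$

Then $\xi_i=r^ix$ for $i<\iota$. The vectors $g_i$ and $u_i$ are linear combinations of $r^ma$, $r^mb$ and $r^mX_l$ with $m\le N$. They are thus bounded combinations with entries in $\mathcal N$. We have $C\xi_i=g_i$, and (12) gives $j\Theta\xi_i=A_1\xi_{i+1}+u_i$ for $i<\iota$.

Induction on $l$ yields, for $0\le l\le i\le\iota$,

$$CA_1^l\xi_i=(j\Theta)^lg_{i-l}-\sum_{m=0}^{l-1}(j\Theta)^{l-1-m}CA_1^mu_{i-l+m}.\tag{A.1}$$

At this stage, (A.1) is understood after applying any spectral projection for a bounded interval.

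Take $i=\iota$ and $l<\iota$. By observability, $\xi_\iota=\sum_m\Phi_m(\Theta)(r^ma)$ with $\|\Phi_m(\theta)\|\le c(1+|\theta|)^{\iota-1}$. The case $l=i=\iota$ then gives a representation with the same growth for

$$(j\Theta)^\iota g_0=(j\Theta)^\iota(I-Ee^{-j\Theta})a.$$

On the spectral set $|\theta|\ge1$, multiply this by $(j\Theta)^{1-\iota}(I-Ee^{-j\Theta})^{-1}$. On its complement, $\Theta$ itself is bounded. It follows that $\Theta a$ is a bounded combination. So Lemma 6 applies, and (A.1) holds without projections.

*A bounded solution.* Let $\mathsf g(t)=e^{jt\Theta}g_0$ and $\mathsf u(t)=e^{jt\Theta}u_0$. By (13) and (15), $e^{jt\Theta}g_i=r^i\mathsf g(t)$ and $e^{jt\Theta}u_i=r^i\mathsf u(t)$, with entries in $\mathcal N$. For $i\in\{\iota-1,\iota\}$ and $l<\iota$, (A.1) becomes

$$CA_1^le^{jt\Theta}\xi_i=r^{i-l}\Big(\mathsf g^{(l)}(t)-\sum_{m=0}^{l-1}r^mCA_1^m\mathsf u^{(l-1-m)}(t)\Big).$$

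By observability, $\mathsf x(t)=e^{jt\Theta}\xi_{\iota-1}$ has entries in $\mathcal N$, and $e^{jt\Theta}\xi_\iota=r\mathsf x(t)$. Consequently

$$\dot{\mathsf x}=rA_1\mathsf x+r^{\iota-1}\mathsf u,\qquad C\mathsf x=r^{\iota-1}\mathsf g.$$

Thus $(\mathsf x,r^{\iota-1}\mathsf y)$ is a bounded $\mathcal H$-valued solution on $\mathbb R$, and it vanishes by Lemma 1(a). Multiplication by $r$ is invertible because $r_1>0$. Hence $x$, $b$ and $\phi$ vanish, which contradicts (10). $\square$
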